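# The Sample Cost of Higher-Order Sparse Sufficient Dimension Reduction under Correlated Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Sliced inverse regression estimates a subspace supported on $s$ predictors from about $s$ observations. Known polynomial-time methods of order two require about $s^2$, and those of order $k$ about $s^k$. These figures come from designs with bounded eigenvalues. We determine the cost for every Gaussian design whose correlation matrix has its smallest eigenvalue bounded below. Up to logarithmic factors, it is an explicit function of the spectrum that ranges from $s$ to $s^k$. A polynomial-time estimator attains this sample size without knowing the covariance, uniformly over a class that contains a random sparse subspace with probability tending to one. It then converges at the first-order rate $\sqrt{s\log p/n}$. A matching statistical query lower bound holds for each covariance matrix separately. The bounds meet for every single-index link, and for multi-index links under a condition on their inverse moments. With as many pervasive factors as indices, the extra cost disappears at every order. We also obtain a guarantee for sparse quadratic discriminant analysis.

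**Keywords:** Central Subspace; Computational Lower Bound; Factor Model; Generative Exponent; Inverse Regression.

## 1 Introduction

For a response $Y$ and predictors $X\in\mathbb R^p$, sufficient dimension reduction (SDR) looks for a matrix $\beta\in\mathbb R^{p\times d}$, with $d$ as small as possible, such that
$$Y\perp\!\!\!\perp X\mid \beta^\top X .$$
Its span is the central subspace. Sliced inverse regression (SIR; Li, 1991) uses the first moment of $X$ given $Y$. It misses symmetric dependence, which motivated sliced average variance estimation (SAVE; Cook and Weisberg, 1991) and third-moment methods (Yin and Cook, 2003).

When $\beta$ has $s$ nonzero rows, higher moments appear to be expensive. Sparse SIR converges at rate $\sqrt{s\log p/n}$ (Lin et al., 2021). Zeng, Zhang and Hao, henceforth ZZH, construct a sparse SAVE estimator that requires $n\gtrsim s^2\log p$, and they attribute the difference in part to the larger number of parameters. For uncorrelated Gaussian predictors and a single index first visible at order $k$, the requirement becomes $s^k$ in the sparse case (Chen et al., 2026) and $p^{k/2}$ in the dense case (Damian et al., 2024).

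Two remarks of ZZH suggest that this picture is incomplete. They observe that an active variable can be detected through a column of the SAVE matrix that belongs to an inactive variable. They also note that their eigenvalue assumption excludes compound symmetry. Yet strongly correlated designs are the ones in which inactive variables say most about $\beta^\top X$. We therefore ask what higher-order SDR costs under a given design.

Let $\omega_1\ge\dots\ge\omega_p$ be the eigenvalues of the correlation matrix divided by $p$. These are the shares of variance of the principal components. Our answer, up to logarithmic factors, is
$$
N_k=\max_{1\le t\le s}\frac{t}{\{\psi(t)+1/t\}^{k-1}},\qquad \psi(t)=\sum_{l\ge d}\frac{t\omega_l^2}{1+t\omega_l}. \tag{1}
$$
In particular $N_1=s$ and $N_2=s^2/\{1+s\psi(s)\}$. Table 1 gives examples.

| Design | Order of $N_k$ for $k\ge2$ |
|---|---|
| Bounded eigenvalues | $\min(s^k,\ p^{k/2})$ |
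| Compound symmetry with correlation $\rho\le1/2$, and $d=1$ | $s\min(s,1/\rho)^{k-1}$ |
| $q\ge d$ equal factors with total share $\theta$, other eigenvalues bounded | $\min(s^k,\ q^{k/2}\theta^{-k}+s\theta^{1-k})$ |
| $\omega_l\asymp p^{a-1}l^{-a}$ with $1/2<a<1$ | $\min\{s^k,\ p^{k(1-a)}+s(p/s)^{(k-1)(1-a)/a}\}$ |
| $\omega_d$ bounded below | $s$ |

*Table 1: Values of (1). The second and third rows assume $p\ge s^2$.*

Formula (1) describes a feedback loop. Suppose a combination of predictors, active or not, has squared correlation $\mu$ with the index. We call it a proxy. It makes each observation worth about $\mu^{k-1}$ observations from a linear model. With $t$ such observations, ridge regression produces a new proxy with squared correlation about $\psi(t)$. Sparse recovery takes over at $t\approx s$, and $N_k$ is the cost of the hardest step on the way. The term $1/t$ accounts for the start of the loop. We prove that the loop can be carried out with unknown covariance, and that no statistical query algorithm can bypass any of its steps.

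### 1.1 Notation and organization

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\sigma_r$ for the $r$th largest singular value, and $P_W$ for the projection onto the columns of $W$. Put $\ell=\log p$ and $\bar\psi(t)=\psi(t)+1/t$. Constants $c,C$ depend only on the link and on the fixed quantities $d,k,H,m$ below. Throughout, $p$ is sufficiently large and $d\le s\le p$.

Section 2 defines the model and Section 3 the estimator. Section 4 states the main results, Section 5 treats discriminant analysis, and Section 6 discusses limitations. The Supplementary Materials contain the proofs.

## 2 Population model and parameterization

### 2.1 Sparse dimension reduction of order $k$

Let $X$ have mean zero and positive definite covariance $\Sigma$ with unit diagonal. Normalize $\beta^\top\Sigma\beta=I_d$, and set $U=\Sigma^{1/2}\beta$ and $Z=\beta^\top X$. We assume
$$
\tilde X:=\Sigma^{-1/2}X=UZ+(I-UU^\top)\varepsilon,\qquad \varepsilon\sim N(0,I_p)\text{ independent of }(Z,Y). \tag{2}
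$$
The *link* is the law of $(Z,Y)$. It is fixed, and $Z$ is sub-Gaussian. If $Z$ is Gaussian, (2) is an arbitrary multi-index model with $X\sim N(0,\Sigma)$.

Let $\tilde Y\in\{1,\dots,H\}$ be a sliced response. With $X'$ and $Z'$ independent copies of $X$ and $Z$, and $\mathrm i=\sqrt{-1}$, define
$$
M_{jh}=I(\tilde Y=h)\,\mathrm{Re}(X+\mathrm iX')^{\otimes j},\qquad T_{jh}=\mathrm E\{I(\tilde Y=h)\,\mathrm{Re}(Z+\mathrm iZ')^{\otimes j}\}.
$$
The law of $\varepsilon+\mathrm i\varepsilon'$ is invariant under multiplication by a complex phase. Every term of the expansion that contains it thus has mean zero, and
$$
\mathrm EM_{jh}=(\Sigma\beta)^{\otimes j}T_{jh}. \tag{3}
$$
This is the classical complex representation of Hermite polynomials. Its use here is that it requires no estimate of $\Sigma$.

Let $\mathcal V_{jh}\subseteq\mathbb R^d$ be the column space of $T_{jh}$ arranged as a $d\times d^{j-1}$ matrix. The spaces with $j=1$ span the SIR subspace of the link. Those with $j\le2$ span its SAVE subspace.

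### 2.2 Subspaces with typical alignment

A factor cannot help to find an index with which it is uncorrelated, so some alignment must be assumed. Fix an ordered eigenbasis of $\Sigma$, and let $P_l$ project onto its first $l$ vectors. Put $R_l=\omega_d+\dots+\omega_l$, with $R_l=0$ for $l<d$.

For $L\ge1$, let $\mathcal B_L$ consist of the normalized $\beta$ with at most $s$ nonzero rows such that
$$
\sigma_d^2(P_lU)+1/s\ \ge\ R_l/L,\qquad l=1,\dots,p. \tag{4}
$$The top $d-1$ shares are omitted because some combination of $d$ indices is always uncorrelated with $d-1$ given components.

Set $s'=\lfloor s/(2d)\rfloor$. A *random sparse matrix* $b\in\mathbb R^{p\times d}$ has independent columns $b_a$. Each has a uniformly random support $S_a$ of size $s'$, with independent $N(0,1/s')$ entries on it.

**Proposition 1 (Typical alignment).** *Let $s\ge2d^2$ and $L\ge\ell^6$. For every $\Sigma$, the matrix $b(b^\top\Sigma b)^{-1/2}$ belongs to $\mathcal B_L$ with probability at least $1-C/\ell$.*

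## 3 Estimation

The procedure uses $d$, $k$, the slices and one tuning constant. It does not use $\Sigma$, $s$ or $L$. Each of its two steps receives half of the sample.

### 3.1 Proxy search

A *proxy of order $b$ and size $r$* is a matrix $\Theta\in\mathbb R^{p^b\times r}$ of rank $r$. Let $\xi^{(a)}$ denote the tensor product of $a$ distinct predictor vectors. For fixed $j\ge2$ and $h$ we use three operations. Every average in them is taken over a fresh batch of $n_0$ independent copies.

- **Normalize.** Multiply $\Theta$ on the right by the inverse square root of the average of $\Theta^\top\xi^{(b)}\xi^{(b)\top}\Theta$.
- **Update at scale $t$.** Normalize $\Theta$ and put $a=j-b$. Let $\bar M$ be the average of $M_{jh}$, arranged as a $p^a\times p^b$ matrix, and let $\hat\Sigma$ be the average of $XX^\top$. With independent $g_i\sim N(0,I_r)$, return the order-$a$ proxy
$$
\big[\{\hat\Sigma+(p/t)I\}^{-1}\big]^{\otimes a}\Big(\bar M\Theta+\frac1{n_0}\sum_{i=1}^{n_0}\xi_i^{(a)}g_i^\top\Big). \tag{5}
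$$
- **Lift.** Normalize an order-one proxy and return $\Theta^{\otimes(j-1)}$ times an $r^{j-1}\times r$ standard Gaussian matrix.

The added noise in (5) prevents sampling error from cancelling the signal.

A *run* is indexed by $2\le j\le k$, a slice $h$, a nonempty set $J$ of at most $d$ predictors, and a power of two $t_0\le p$.

1. Start from the coordinate vectors indexed by $J$.
2. Apply $2\lceil\log_2p\rceil$ pairs of updates at scale $t_0$. Each pair goes from order one to order $j-1$ and back.
3. For $t=2t_0,4t_0,\dots$ up to $p$, lift and then update at scale $t$.

All runs share the same batches, and a run stops if it meets a singular matrix. Repeat the whole search $\lceil\ell\rceil$ times on disjoint data, so that $n_0\asymp n/\ell^2$. Store every order-one proxy encountered, including the starting ones.

### 3.2 Subspace estimation

A *pass* takes a list of order-one proxies and normalizes them on a fresh tenth of the sample. It then uses another tenth as follows. For each proxy $\Theta$, each $j\le k$, each $h$ and each column $w$ of $\Theta^{\otimes(j-1)}$, it computes the Dantzig selector (Candès and Tao, 2007)
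$$
\hat\theta\in\arg\min\big\{\|\theta\|_1:\ \|\hat\Sigma\theta-\bar M_{jh}w\|_\infty\le\lambda\big\},\qquad \lambda=C_0\sqrt{\ell/n}. \tag{6}
$$
The programs with $j=1$, for which $w=1$, are always included. Infeasible programs are dropped.

Make one pass with the stored proxies. Make a second pass with all linearly independent tuples of at most $d$ outputs of the first. Among $d$-tuples of outputs of the second pass, let $\hat\beta$ maximize $\sigma_d(\hat\beta^\top\hat\Sigma\hat\beta)$, with $\hat\Sigma$ computed from the last tenth.

By (3), every program (6) targets a vector in $\mathrm{span}(\beta)$, so poor proxies do no harm. For fixed $d$ and $k$, the procedure consists of polynomially many matrix operations and linear programs.

### 3.3 Comparison with existing literature

Starting from single predictors corresponds to the columnwise estimator of ZZH. Step 2 is a preconditioned power iteration on a tensor unfolding (Montanari and Richard, 2014; see also Damian et al., 2025).

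It is known that anisotropy can help. Ba et al. (2023) and Mousavi-Hosseini et al. (2023) study dense single-index models with a covariance spike aligned with the index, and the latter show that the dependence on the information exponent can vanish. The preprint arXiv:2612.25634 also initializes from a spike. Braun et al. (2025) analyze stochastic gradient descent under general covariance and give a correlational query lower bound. Cornacchia et al. (2025) obtain a related gain from random shifts. To our knowledge, no earlier work gives matching sparse upper and lower bounds for a general spectrum, even for $k=2$ and $d=1$. The first row of Table 1 recovers the isotropic exponents.

Our lower bound builds on the average-correlation method of Feldman et al. (2017) and the Hermite calculation of Diakonikolas et al. (2017). The new element is a family of sparse subspaces that agree on the leading principal components and leave an algorithm stranded at a prescribed scale $t$.

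## 4 Theoretical properties

We use the following assumptions.

**(A1)** The smallest eigenvalue of $\Sigma$ is at least $1/m$.

**(A2)** The spaces $\mathcal V_{jh}$ with $j\le k$ and $h\le H$ span $\mathbb R^d$.

**(A3)** $Z\sim N(0,I_d)$. After a rotation, $Z=(Z_1,Z_2)$, where $Z_2$ is nonempty and has the same conditional moments of order below $k$, given $(Z_1,Y)$, as a standard Gaussian vector.

Assumption (A1) places no restriction on the largest eigenvalue. For $k=2$, (A2) is the usual SAVE coverage condition. Assumption (A3) is needed only for the lower bound. It says that some directions are invisible below order $k$, even when the others are known.

We measure error by
$$D(\hat\beta,\beta)=\|P_{\Sigma^{1/2}\hat\beta}-P_{U}\|_F/\sqrt{2d}.$$
Its square is one minus the mean squared canonical correlation between $\hat\beta^\top X$ and $\beta^\top X$.

**Theorem 1 (Subspace estimation).** *Assume (2), (A1) and (A2), and let $C_0$ be a sufficiently large constant. There is a constant $C$ such that, for every $\beta\in\mathcal B_L$ and every*
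$$n\ge (L\log p)^C\,N_k,$$
*the estimator of Section 3 satisfies $D(\hat\beta,\beta)\le C\sqrt{s\log p/n}$ with probability at least $1-C/p$.*

A statistical query algorithm sees the distribution through adaptively chosen functions $\phi(X,Y)\in[0,1]$. Write $e=\mathrm E\phi$. The oracle $\mathrm{VSTAT}(n)$ may return any number within $\max[1/n,\{e(1-e)/n\}^{1/2}]$ of $e$, which is the accuracy of an average of $n$ observations.

**Theorem 2 (Lower bound for each design).** *Fix any $\Sigma$ satisfying (A1), any link satisfying (A3), and $L\ge\ell^{16}$. Consider a possibly randomized algorithm that knows $\Sigma$ and the link, makes at most $Q\ge1$ queries to $\mathrm{VSTAT}(n)$, and returns $\hat\beta$ of rank $d$. There is a constant $C$ such that, if*
$$n\le N_k/\{\log(pQ)\}^C,$$
*then for some $\beta\in\mathcal B_L$ and some valid oracle, $D^2(\hat\beta,\beta)\ge1/(3d)$ with probability at least $1/2$.*

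Take $L=\ell^{16}$ and $Q$ quasi-polynomial in $p$. The theorems then match up to powers of $\log p$ whenever (A2) and (A3) hold with the same $k$. Three cases deserve mention.

First, let $d=1$ with $Z$ Gaussian and dependent on $Y$. Let $k$ be the first order at which a conditional moment of $Z$ given $Y$ is not Gaussian, the generative exponent of Damian et al. (2024). Then (A3) holds, and (A2) holds for a suitable slicing. So (1) is the threshold for every single-index link.

Second, let $d$ be arbitrary and $Z$ Gaussian. Suppose SAVE is exhaustive and the link is symmetric in one index. The threshold is then $s^2/\{1+s\psi(s)\}$. The quadratic requirement in ZZH is thus necessary for query algorithms under bounded eigenvalues with $p\ge s^2$. It disappears when $\psi(s)$ is bounded below, although the SAVE matrix has the same number of entries.

Third, every Gaussian link with minimal $d$ satisfies (A2) for some $k$ and some slicing. Indeed, if a direction is orthogonal to all $\mathcal V_{jh}$ for all slicings, the Hermite expansion of $\Pr(Y\le y\mid Z)$ does not involve it. Since $\mathbb R^d$ is finite-dimensional, finitely many orders and slices suffice. Hence, if $\omega_d$ is bounded below, the entire central subspace of any such link can be estimated over $\mathcal B_L$ in polynomial time from $s\log^Cp$ observations.

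Table 1 follows by substitution in (1). For bounded eigenvalues, $\bar\psi(t)\asymp1/t+t/p$. For the factor model, $\bar\psi(t)\asymp 1/t+\min(t\theta^2/q,\theta)$. For the power law, $\bar\psi(t)\asymp1/t+(t/p)^{(1-a)/a}$.

## 5 Extension: sparse QDA

Suppose $Y$ takes $H$ values and $X$ is Gaussian within each class. Let $\beta$ span the SAVE subspace. In whitened coordinates, each class covariance differs from $I$ only on $\mathrm{span}(U)$. By the law of total covariance, the class means lie there too. Thus (2) holds, and so does (A2) with $k=2$. The link consists of the class probabilities and the nonsingular Gaussian laws of $Z$ given $Y$.

**Corollary 1 (Classification).** *Under the conditions of Theorem 1 with $k=2$, fit classical quadratic discriminant analysis (QDA) to $(\hat\beta^\top X,Y)$ on $n$ further observations. With probability at least $1-C/p$, its error exceeds the Bayes error by at most*
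$$C\big(s\log p/n+\sqrt{\log p/n}\big).$$

For a fixed link, the corresponding bound of ZZH is $(s^2\log p/n)^{1/3}$.

## 6 Discussion

The extra cost of higher-order sparse SDR depends on the design only through its spectrum, once the subspace has typical alignment. The proxies may be dense and may rely on inactive variables, so screening such variables in advance can remove useful information.

The results have several limits.

- Theorem 2 concerns statistical query algorithms, and not all polynomial-time algorithms. It is a worst-case statement over $\mathcal B_L$.
- The logarithmic powers are not optimized. The characterization is sharp in exponent when $\log p=s^{o(1)}$.
- For $d\ge2$, conditioning on one index can lower the order needed for another. In that case (A2) and (A3) hold with different $k$, and a gap can remain.
- Model (2) is Gaussian outside the central subspace, whereas ZZH allow sub-Gaussian predictors.
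- The estimator is designed to establish the threshold. We have not studied it numerically.

## Supplementary Materials

### S.1 Auxiliary facts

**(F1) Matrix deviation** (Vershynin, 2018, Section 9.1). Let $\mathbf X$ have $n$ independent isotropic sub-Gaussian rows, let $\mathcal T$ be bounded, and let $g$ be standard Gaussian. With probability at least $1-2e^{-u^2}$,
$$\sup_{z\in\mathcal T}\big|\|\mathbf Xz\|-\sqrt n\|z\|\big|\le C\Big(\mathrm E\sup_{z\in\mathcal T}|g^\top z|+u\sup_{z\in\mathcal T}\|z\|\Big).$$

**(F2) Row selection.** An $N\times r$ matrix $K$ has an $r\times r$ submatrix with smallest singular value at least $\sigma_r(K)/\sqrt{Nr}$. To see this, choose the rows of maximal absolute determinant. By Cramer's rule, every other row combines them with coefficients in $[-1,1]$.

**(F3) Smallest singular value.** If each of the $r$ columns of a matrix is at distance at least $\epsilon$ from the span of the others, then $\sigma_r\ge\epsilon/\sqrt r$. Consequently, an $r\times r$ matrix with independent Gaussian columns, arbitrary means and covariances at least $I/2$ has $\Pr(\sigma_r<\epsilon)\le C\epsilon$ for $r\le d$. This is the smoothing idea of Sankar et al. (2006).

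**(F4) Moments.** Let $\tilde M$ and $\tilde\xi$ be $M_{jh}$ and $\xi^{(a)}$ formed from whitened predictors. For all conformable $F$ and $w$,
$$\mathrm E\|F\tilde Mw\|^2\le C\|F\|_F^2\|w\|^2,\qquad \mathrm E\tilde\xi\tilde\xi^\top=I,\qquad \mathrm E(w^\top\tilde\xi)^4\le C\|w\|^4 .$$
For the first bound, treat each row of $F$ separately, expand by (2), and condition on $Z,Z'$. Then use $\mathrm E|\langle v,(\varepsilon+\mathrm i\varepsilon')^{\otimes a}\rangle|^2\le2^aa!\|v\|^2$. The last bound follows by integrating one factor at a time and applying Minkowski's inequality.

We also use scalar and matrix Chernoff bounds for sampling without replacement (Hoeffding, 1963; Tropp, 2011). Let $K$ be the sum of a uniform sample from a family of positive semidefinite $N\times N$ matrices of norm at most one. For $x\ge1$,
$$\Pr\{\|K\|>C(\|\mathrm EK\|+x)\}\le Ne^{-x}.$$
If $N=1$, then also $\Pr(K<\mathrm EK/2)\le e^{-\mathrm EK/8}$.

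### S.2 Proof of Theorem 1

Put $A_t=\Sigma\{\Sigma+(p/t)I\}^{-1}$. Its eigenvalues are $a_l=t\omega_l/(1+t\omega_l)$. We have $A_t=\sum_l(a_l-a_{l+1})P_l$ with $a_{p+1}=0$. This and (4) give the first of the bounds
$$
U^\top A_tU\succeq\{\psi(t)/L-1/s\}I,\qquad \|A_t\|_F^2\le d+t\psi(t),\qquad \mathrm{tr}A_t\le t. \tag{7}
$$
The other two are immediate. Note also that $\psi(t)\le\psi(2t)\le2\psi(t)$ and $\psi\le1$.

Let $\hat A_t=\Sigma^{1/2}\{\hat\Sigma+(p/t)I\}^{-1}\Sigma^{1/2}$. Then $\hat A_t^{-1}=A_t^{-1}+\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I$. Since $N_k\ge cs$, we have $n_0\ge C(s+\ell)$. Apply (F1) to the image of the unit ball under $A_t^{1/2}$. For $t\le s$, with probability at least $1-2/p$,
$$
\tfrac23A_t\preceq\hat A_t\preceq2A_t. \tag{8}
$$

Fix $j\ge2$ and $h$ with $r=\dim\mathcal V_{jh}\ge1$. By (3), the $p\times p^{j-1}$ arrangement of $\tilde M$ has mean $U_1SU_{j-1}^\top$. Here:

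- $U_1$ is an orthonormal basis of $U\mathcal V_{jh}$;
- $S$ is $r\times r$ with singular values in $[c,C]$;
- $U_{j-1}$ has orthonormal columns, which lie in the span of $U_1^{\otimes(j-1)}$ because $T_{jh}$ is symmetric.

For a proxy of order $b\in\{1,j-1\}$ and size $r$, put $W=(\Sigma^{1/2})^{\otimes b}\Theta$. Define its *quality* as $\mu=\sigma_r^2(P_WU_b)$. The quality is at least $\mu_0$ exactly when every unit $x\in\mathbb R^r$ equals $U_b^\top w$ for some $w\in\mathrm{span}(W)$ with $\|w\|^2\le1/\mu_0$.

By (F4) and Chebyshev's inequality, normalization yields $I/2\preceq W^\top W\preceq2I$ with probability at least $1-C/n_0$. On this event $\sigma_r^2(U_b^\top W)\ge\mu/2$.

**Lemma 1.** *Let the input proxy have quality $\mu>0$. Conditionally on the past, each statement below holds with probability at least $1-C\ell^{-2}$.*

*(i) A lift has quality at least $c\ell^{-8}\mu^{j-1}$.*

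*(ii) Suppose $A=\hat A_t^{\otimes a}$ satisfies $\|A\|\le2^k$ and $U_a^\top AU_a\succeq\rho I$. Then the update has quality at least*
$$c\ell^{-12}\min\{\rho,\ n_0\mu\rho^2/\|A\|_F^2\}.$$

*Proof.* (i) We have $\sigma_r(U_{j-1}^\top W^{\otimes(j-1)})\ge(\mu/2)^{(j-1)/2}$. By (F3), multiplication by the Gaussian matrix loses at most a factor $\ell^2$. The product $W^{\otimes(j-1)}$ times that matrix has norm at most $C\ell^2$.

(ii) The whitened output is $W'=A(U_aG+n_0^{-1/2}\Xi)$. Here $U_aG=\mathrm E\tilde MW$, so $\sigma_r^2(G)\ge c\mu$. By (F4), $\mathrm E\|F\Xi\|_F^2\le C\|F\|_F^2$ for every fixed $F$. Put
$$M=U_a^\top AU_a,\quad B=(U_a^\top A^2U_a)^{1/2},\quad O=B^{-1}U_a^\top A,\quad K=\sqrt{n_0}\,B^{-1}MG.$$
The rows of $O$ are orthonormal, and $\sqrt{n_0}\,U_a^\top W'=B(K+O\Xi)$. With the stated probability,
$$\|O\Xi\|\le\ell^2,\qquad\|A\Xi\|\le\ell^2\|A\|_F,\qquad\|(K+O\Xi)^{-1}\|\le\ell^2 .$$
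The first two bounds follow from Markov's inequality. For the third, condition on everything except the $g_i$ in (5). The columns of $K+O\Xi$ are then independent Gaussians. By (F4), their covariance is at least $I/2$ with probability $1-C/n_0$, and (F3) applies.

Given a unit vector $x$, set $v=(K+O\Xi)^{-1}B^{-1}x$ and $w=\sqrt{n_0}\,W'v$. Then $U_a^\top w=x$, and
$$v=\{I-(K+O\Xi)^{-1}O\Xi\}\,n_0^{-1/2}G^{-1}M^{-1}x .$$
Hence $\|v\|\le C\ell^4/(\rho\sqrt{n_0\mu})$. Moreover,
$$w=AU_aM^{-1}(x-BO\Xi v)+A\Xi v .$$
Since $B^2\preceq\|A\|M$, both $\|AU_aM^{-1/2}\|$ and $\|M^{-1/2}B\|$ are at most $\|A\|^{1/2}$. Therefore $\|w\|\le C\rho^{-1/2}+2\ell^2\|A\|_F\|v\|$, which proves the claim. ∎

Put $\Lambda=L\ell$. We may assume $n_0\ge\Lambda^{C_*}N_k$, with $C_*$ as large as needed. The exponents $C_1,\dots,C_4$ below do not depend on $C_*$.

**Lemma 2.** *With probability at least $1-1/p$, some stored proxy of size $r$ has quality at least $\Lambda^{-C_4}\bar\psi(s)$.*

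*Proof. Starting point.* The matrix $\beta_1=\Sigma^{-1/2}U_1$ has at most $s$ nonzero rows and norm at most $\sqrt m$. Also $\beta_1^\top\Sigma^{1/2}U_1=I$. The corresponding rows of $\Sigma^{1/2}U_1$ thus have $\sigma_r\ge m^{-1/2}$. By (F2), some set $J$ of $r$ coordinates has quality at least $c/s$.

Let $t_0$ be the smallest power of two with $t_0\psi(t_0)\ge2L$. If $t_0>s$, then $\bar\psi(s)\le9L/s$ and $J$ suffices.

Otherwise, follow the run $(j,h,J,t_0)$. By minimality, $t_0\psi(t_0)\le8L$. For $t_0\le t\le s$, (1), (7) and (8) give
$$
U^\top\hat A_tU\succeq\frac{\psi(t)}{3L}I,\qquad\|\hat A_t\|_F^2\le Ct\psi(t),\qquad n_0\ge\frac{c\Lambda^{C_*}t}{\psi(t)^{k-1}}. \tag{9}
$$

*Step 2 of the run.* An update to order $a$ has $\rho\ge ct_0^{-a}$ and $\|A\|_F^2\le CL^a$. By Lemma 1, the first update of a pair has quality at least
$$\Lambda^{-C_1}\min\{t_0^{1-j},\ n_0\mu t_0^{2-2j}\}.$$
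The second then has quality at least
$$\Lambda^{-C_2}\min\{t_0^{-1},\ n_0t_0^{-j-1},\ n_0^2t_0^{-2j}\mu\}.$$
By (9), $n_0\ge c\Lambda^{C_*-k}t_0^k$. For large $C_*$, the last display is therefore at least $\min\{\Lambda^{-C_2}/t_0,\,2\mu\}$. After $2\lceil\log_2p\rceil$ pairs, the quality is at least $\Lambda^{-C_2}\psi(t_0)/(8L)$.

*Step 3 of the run.* By Lemma 1 and (9), a lift followed by an update at scale $t\le s$ has quality at least
$$\Lambda^{-C_3}\psi(t)\min\{1,\ n_0\mu^{j-1}/t\},$$
where we take $C_3\ge C_2+1$. If the input has $\mu\ge\Lambda^{-C_3}\psi(t/2)$, the minimum equals one for large $C_*$, again by (9). By induction, the quality is at least $\Lambda^{-C_3}\psi(t)$ at every dyadic $t\in[t_0,s]$. The last such $t$ gives the desired proxy.

The run uses $O(\ell)$ operations, so it succeeds with probability $1-O(1/\ell)\ge2/3$. All $\lceil\ell\rceil$ repetitions fail with probability at most $1/p$. ∎

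*Completion of the proof.* Each pass involves at most $p^C$ proxies. By (F1) and a union bound, all normalizations succeed with probability at least $1-C/p$.

By (3), each program (6) has $\mathrm E\bar M_{jh}w=\Sigma\theta$, with $\theta\in\mathrm{span}(\beta)$ and $\|\Sigma^{1/2}\theta\|\le C$. Each coordinate of $\hat\Sigma\theta-\bar M_{jh}w$ is a centered average. Its terms are bounded sums of products of at most $\max(k,2)$ sub-Gaussian variables. Truncation at $C\log^k(np)$ and Bernstein's inequality show that all these $\theta$ are feasible with probability at least $1-C/p$.

For $\Delta=\hat\theta-\theta$, feasibility and (A1) give
$$\|\Delta\|_1\le2\sqrt{ms}\,\|\Sigma^{1/2}\Delta\|,\qquad\Delta^\top\hat\Sigma\Delta\le2\lambda\|\Delta\|_1 .$$
Because $\Sigma$ has unit diagonal, the unit vectors $\Sigma^{1/2}\Delta$ satisfying the first inequality have Gaussian width at most $C\sqrt{s\ell}$. By (F1), $\Delta^\top\hat\Sigma\Delta\ge\|\Sigma^{1/2}\Delta\|^2/4$ for all of them. Every output thus obeys
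$$
\|\Sigma^{1/2}(\hat\theta-\theta)\|\le\delta:=16\lambda\sqrt{ms}. \tag{10}
$$

For the proxy of Lemma 2, the whitened targets are the columns of $U_1SU_{j-1}^\top W^{\otimes(j-1)}$. By (F2), some $r$ of them have $\sigma_r\ge c\mu^{(j-1)/2}$. As $N_k\ge s/\bar\psi(s)^{k-1}$, this exceeds any fixed multiple of $\delta$ for large $C_*$. Their estimates therefore form a proxy of quality at least $1/2$.

In the second pass, the targets generated by this proxy span $U\mathcal V_{jh}$ with $\sigma_r\ge c$. The same holds directly for $j=1$. By (A2), (F2) and (10), some $d$ whitened outputs have $\sigma_d\ge c$.

By (F1), the last $\hat\Sigma$ is within a factor two of $\Sigma$ on the span of every $d$-tuple. Hence $\sigma_d(\Sigma^{1/2}\hat\beta)\ge c$. Each column of $\Sigma^{1/2}\hat\beta$ is within $\delta$ of $\mathrm{span}(U)$, so $D(\hat\beta,\beta)\le C\delta$. ∎

### S.3 Random sparse matrices and proof of Proposition 1

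For a projection $P$ onto a subset of the eigenbasis, let $\tau(P)$ be the sum of the corresponding $\omega_l$, omitting the largest $d-1$.

**Lemma 3.** *Let $b$ be a random sparse matrix.*

*(i) Fix $K\succeq0$ with diagonal entries at most $\kappa$. Let $\Pi$ be an orthogonal projection onto a subspace of $\mathbb R^{S_a}$, determined by $S_a$ and by variables independent of $b_a$. For $x\ge1$, with probability at least $1-2e^{-x}$,*
$$(\Pi b_a)^\top K(\Pi b_a)\le Cx(\mathrm{tr}K/p+x\kappa/s).$$

*(ii) Fix a nested family of projections $P$ as above. With probability at least $1-C/\ell$, every member with $\tau(P)\ge\ell^2/s$ satisfies $\sigma_d^2(P\Sigma^{1/2}b)\ge\tau(P)/\ell^5$.*

*Proof.* A nonnegative Gaussian quadratic form exceeds $Cx$ times its mean with probability at most $e^{-x}$. It falls below $\epsilon^2$ times its mean with probability at most $C\epsilon$.

(i) Given $S_a$ and $\Pi$, the mean is at most $\sum_{l\in S_a}K_{ll}/s'$. Apply Chernoff's bound to this sum.

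(ii) Fix $P$ and condition on all columns except $b_a$. The squared distance of $P\Sigma^{1/2}b_a$ from the span of the other columns is $b_a^\top Kb_a$, where $0\preceq K\preceq\Sigma$ and $\mathrm{tr}K/p\ge\tau(P)$. Its mean given $S_a$ is at least $\tau(P)/2$, except with probability $e^{-c\ell^2}$. By (F3), $\sigma_d^2\ge c\tau(P)/\ell^4$ with probability $1-C\ell^{-2}$. By nesting, it suffices to take a union bound over the first member in each of the $O(\ell)$ dyadic ranges of $\tau$. ∎

To prove Proposition 1, apply (ii) to the $P_l$, for which $\tau(P_l)=R_l$. Since $\mathrm E\,\mathrm{tr}(b^\top\Sigma b)=d$, we have $\|b^\top\Sigma b\|\le\ell$ with probability at least $1-d/\ell$. This gives (4) when $R_l\ge\ell^2/s$. Otherwise (4) is automatic. ∎

### S.4 Proof of Theorem 2

Put $x=C_5\log(pQ)$ with $C_5$ large. Since $N_k\le s^k$, we may assume $s$ is large. Choose $1\le t\le s'/8$ with $t/\bar\psi(t)^{k-1}\ge cN_k$, and abbreviate $\bar\psi=\bar\psi(t)$. Then $N_k\le Ct^k$. We may therefore assume $t\ge x^5$, since otherwise no $n\ge1$ meets the hypothesis.

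Define
$$q=\max[d,\ \#\{l:\omega_l>1/t\}],\qquad\alpha=(R_q+1/s)/4,\qquad\Sigma_-=\Sigma(I-P_q).$$
We have $q+2d\le s'/2$, and
$$
\alpha\le\min(\tfrac12,\bar\psi),\quad\omega_{q+1}\le\frac1t,\quad\sum_{l>q}\omega_l^2\le\frac{2\bar\psi}t,\quad q\Big(\omega_{q+1}+\frac1s\Big)\le C\alpha. \tag{11}
$$
The last bound uses $q\le d(q-d+1)$, and $\omega_q>1/s$ when $q>d$.

By the matrix Chernoff bound, the $S_a\times S_a$ block of $\Sigma_-$ has expected norm at most $C(s\omega_{q+1}+\ell)$. Any projection $\Pi$ as in Lemma 3 with rank at most $q+2d$ therefore satisfies
$$
\mathrm E\|\Sigma_-^{1/2}\Pi b_a\|^2\le C\ell\alpha. \tag{12}
$$

We construct subspaces of the form
$$U=\sqrt\alpha\,F+\sqrt{1-\alpha}\,V,$$
where $F$ is fixed and $V$ is random.

**Step 1: the fixed part.** Draw a random sparse matrix $b$. Project each $b_a$ onto the span of the restrictions to $S_a$ of the first $q$ eigenvectors. Let $y$ be $\Sigma^{1/2}$ times the resulting matrix. Then $P_qy=P_q\Sigma^{1/2}b$, and (12) gives $\mathrm E\|(I-P_{d-1})y\|_F^2\le C\ell\alpha$.

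Fix a realization for which Lemma 3(ii) holds for the $P_l$ and $\|(I-P_{d-1})y\|^2\le\ell^2\alpha/2$. Let $F$ have $d$ orthonormal columns whose span contains that of $y$, with $\Sigma^{-1/2}F$ supported on $\bigcup_aS_a$. We claim that
$$
\alpha F^\top P_lF\succeq\ell^{-7}R_lI\qquad\text{whenever }l\le q\text{ and }R_l\ge\ell^2/s. \tag{13}
$$
In this case $y$ has rank $d$. Let $yz$ be a unit vector. If $\|z\|^2\ge1/(\ell^2\alpha)$, Lemma 3(ii) gives $\|P_lyz\|^2\ge R_l/(\ell^7\alpha)$. Otherwise $\|P_{d-1}yz\|^2\ge1/2$, which suffices because $R_l\le4\alpha$.

**Step 2: the random part.** Draw a new $b$. For $a=1,\dots,d$ in turn, let $\Pi_a$ project onto those $z\in\mathbb R^{S_a}$ for which $\Sigma^{1/2}z$ is orthogonal to the first $q$ eigenvectors, to $F$, and to $v_1,\dots,v_{a-1}$. Its rank is at least $s'/2$. Set
$$v_a=\Sigma^{1/2}\Pi_ab_a/\|\Sigma^{1/2}\Pi_ab_a\|,\qquad V=(v_1,\dots,v_d).$$
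Then $U$ has orthonormal columns, and $\beta=\Sigma^{-1/2}U$ has at most $2ds'\le s$ nonzero rows.

We check (4). For $l\le q$ it follows from (13). In particular $\sigma_d^2(P_qU)+1/s\ge\ell^{-7}\alpha$, which also settles every $l>q$ with $R_l\le\ell^9\alpha$.

For the remaining $l$, (11) gives $\tau(P_l-P_q)\ge R_l/2\ge\ell^2/s$. By Lemma 3(ii), (12) and Markov's inequality, the following hold for all these $l$ with probability $1-C/\ell$:
$$\sigma_d^2\{(P_l-P_q)\Sigma^{1/2}b\}\ge\frac{R_l}{2\ell^5},\qquad\sum_a\|\Sigma_-^{1/2}(b_a-\Pi_ab_a)\|^2\le\ell^3\alpha,\qquad\max_a\|\Sigma^{1/2}\Pi_ab_a\|^2\le\ell .$$
The triangle inequality gives $\sigma_d^2(P_lV)\ge R_l/(8\ell^6)$. Hence
$$\sigma_d(P_lU)\ge\sigma_d(P_lV)/\sqrt2-\sqrt\alpha\ge(R_l/\ell^7)^{1/2}.$$
So $\beta\in\mathcal B_L$ with probability $1-C/\ell$.

Fix values of the first $\dim Z_1$ columns of $V$ for which this probability bound still holds conditionally. From now on, $V$ and $F$ denote only the columns corresponding to $Z_2$.

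**Step 3: overlaps.** By (A1) and a chi-square bound, $\|\Sigma^{1/2}\Pi_ab_a\|^2\ge1/(4m)$ except with probability $e^{-cs}\le e^{-x}$. For a fixed unit vector $z$, apply Lemma 3(i) with $K=\Sigma_-^{1/2}zz^\top\Sigma_-^{1/2}$ and $\kappa=1$. This gives
$$
\Pr\{(z^\top v_a)^2>Cx^2/t\}\le3e^{-x}. \tag{14}
$$
Use (14) for each column $z$ of $\Sigma^{1/2}$. Also use Lemma 3(i) with $K=\Sigma_-^2/p$ and $\kappa=1/t$. Except with probability $Cpe^{-x}$,
$$\|\Sigma^{1/2}v_a\|_\infty^2\le Cx^2/t,\qquad\|\Sigma^{1/2}v_a\|^2/p\le Cx^2\bar\psi/t .$$
Let $V'$ be an independent copy of $V$, and put $\varrho=\|V^\top V'\|$. Condition on $V'$ and apply Lemma 3(i) with $K=\Sigma^{1/2}v'v'^\top\Sigma^{1/2}$ for each of its columns $v'$. We obtain
$$
\Pr(\varrho>\varrho_0)\le Cpe^{-x},\qquad\varrho_0^2:=Cx^4\bar\psi/t\le1/4. \tag{15}
$$

We also need the crude bound
$$
\mathrm E(1-\varrho)^{-2d}\le s^C. \tag{16}
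$$
The quantity $1-\varrho^2$ is at least the Gram determinant of $(V',V)$. That determinant is the product over $a$ of the squared distance of $v_a$ from the span of $V'$ and the earlier columns. On $\mathbb R^{S_a}$ we have $\|\Sigma^{1/2}z\|^2\le s\|z\|^2$. By (A1), each factor is thus at least $1/(ms)$ times the squared sine of the angle between $\Pi_ab_a$ and a fixed space of dimension at most $2d$. Conditionally, $\Pi_ab_a$ is isotropic in dimension $N\ge s'/2$. The squared sine therefore dominates a $\mathrm{Beta}(N/2-d,d)$ variable, whose moment of order $-2d$ is bounded. This proves (16).

**Step 4: the information carried by the fixed part.** Put $W=F^\top\tilde X$ and $G=V^\top\tilde X$. Then $Z_2=\sqrt\alpha\,W+\sqrt{1-\alpha}\,G$, and the law of $(Z_1,W,G,Y)$ does not depend on $V$.

Let $\mathcal O=(Z_1,W,Y)$, and let $h_\nu$ be the orthonormal Hermite polynomials. Let $\zeta_j(\mathcal O)$ be the conditional mean of the normalized order-$j$ Hermite tensor of $G$. Thus $\|\zeta_j\|^2=\sum_{|\nu|=j}\mathrm E\{h_\nu(G)\mid\mathcal O\}^2$. We claim
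$$
\mathrm E\|\zeta_j\|^2\le\binom{j+d-1}{j}\ \text{ for all }j,\qquad\mathrm E\|\zeta_j\|^2\le C\alpha^{k-j}\ \text{ for }1\le j\le k. \tag{17}
$$
The first bound is Jensen's inequality. It also settles $j=k$, so let $1\le j<k$.

Let $\pi$ be the product of the laws of $W$ and $(Z_1,Y)$. Let $\eta_\nu$ be the density, with respect to $\pi$, of the signed measure $\mathrm E\{h_\nu(G)I(\mathcal O\in\cdot)\}$. By the Hermite generating function, its coefficient on $h_\gamma(W)$ is
$$\binom{\gamma+\nu}{\nu}^{1/2}\alpha^{|\gamma|/2}(1-\alpha)^{|\nu|/2}\,\mathrm E\{h_{\gamma+\nu}(Z_2)\mid Z_1,Y\}.$$
By (A3), this vanishes when $0<|\gamma|+|\nu|<k$. Since $\alpha\le1/2$, Parseval's identity gives
$$\|\eta_0-1\|_{L^2(\pi)}^2\le C\alpha^k,\qquad\|\eta_\nu\|_{L^2(\pi)}^2\le C\alpha^{k-j}\quad(|\nu|=j).$$
In particular $\Pr(\eta_0<1/2)\le C\alpha^k$. As $\mathrm E\{h_\nu(G)\mid\mathcal O\}=\eta_\nu/\eta_0$, its second moment is at most
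$$2\|\eta_\nu\|_{L^2(\pi)}^2+\mathrm E\{h_\nu(G)^2I(\eta_0<1/2)\}.$$
By Hölder's inequality, the last term is at most $C(\alpha^k)^{1-1/k}$. This proves (17).

**Step 5: mixtures are close to one reference law.** Let $\tilde X_\perp$ be the part of $\tilde X$ orthogonal to the fixed directions defining $(Z_1,W)$. An observation is equivalent to $(\mathcal O,\tilde X_\perp)$. Write $\mathbb P_V$ for its law. Let $\mathbb P_0$ be the law with the same two marginals, made independent.

Let $E$ be any set of values of $V$ with $\Pr(E)\ge1/(pQ)$, and let $\mathbb P_E$ be the average of $\mathbb P_V$ given $V\in E$. Under $\mathbb P_E$, the order-$j$ Hermite tensor of $\tilde X_\perp$ has conditional mean $\mathrm E(V^{\otimes j}\mid E)\zeta_j(\mathcal O)$. Parseval's identity gives
$$\chi^2(\mathbb P_E,\mathbb P_0)\le\|\mathrm E(V\mid E)\|^2\,\mathrm E\|\zeta_1\|^2+\sum_{j\ge2}\mathrm E\|\zeta_j\|^2\;\mathrm E(\varrho^j\mid V,V'\in E).$$
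Here and in Step 4, the conditional measures have finite exponential moments almost surely. They are thus determined by their Hermite coefficients, and Parseval's identity applies once the series is finite.

We bound three contributions.

- By (14), $\|\mathrm E(V\mid E)\|\le Cx/\sqrt t+CpQe^{-x}$. By (11) and (17), the first term is at most $Cx^2\bar\psi^{k-1}/t$.
- Since $1/t\le\bar\psi\le2$, we have $(\bar\psi/t)^{j/2}\le\bar\psi^{j-1}/t$ for $j\ge2$. The part of the sum with $\varrho\le\varrho_0$ is therefore at most
$$C\sum_{j=2}^k\bar\psi^{k-j}\varrho_0^j+C\varrho_0^{k+1}\le Cx^{2k+2}\bar\psi^{k-1}/t.$$
- By (15)–(17) and the Cauchy–Schwarz inequality, the remainder is at most
$$(pQ)^2\,\mathrm E\{(1-\varrho)^{-d}I(\varrho>\varrho_0)\}\le(pQ)^2s^C(pe^{-x})^{1/2}.$$
For large $C_5$, this is at most $s^{-k}\le\bar\psi^{k-1}/t$.

Under the hypothesis on $n$, we conclude that
$$
\chi^2(\mathbb P_E,\mathbb P_0)\le Cx^{2k+2}/N_k<1/(2n). \tag{18}
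$$

**Step 6: the oracle.** Fix a query $\phi$ with means $e_V$ and $e_0$ under $\mathbb P_V$ and $\mathbb P_0$. Suppose $e_0$ is not a valid answer under $\mathbb P_V$. Then $|e_V-e_0|>1/n$, and
$$\mathrm{Var}_0\phi\le e_0(1-e_0)\le e_V(1-e_V)+|e_V-e_0|\le2n(e_V-e_0)^2 .$$
Let $E$ collect such $V$ with a given sign of $e_V-e_0$. If $\Pr(E)>0$, averaging over $E$ and applying the Cauchy–Schwarz inequality gives $\chi^2(\mathbb P_E,\mathbb P_0)\ge1/(2n)$. By (18), $\Pr(E)<1/(pQ)$.

Let the oracle answer $e_0$ whenever this is valid, and $e_V$ otherwise. Fix the random bits of the algorithm. With probability at least $1-2/p$ over $V$, it receives exactly the answers given by $\mathbb P_0$. Its output is then a matrix $\hat\beta$ that does not depend on $V$.

Put $\hat P=P_{\Sigma^{1/2}\hat\beta}$. By (14), $\|\hat Pv_d\|\le1/10$ except with probability $Ce^{-x}$. The last column $u_d$ of $U$ then has $\|\hat Pu_d\|\le2^{-1/2}+1/10$, and
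$$D^2(\hat\beta,\beta)\ge\|(I-\hat P)u_d\|^2/d\ge1/(3d).$$
Average over the random bits, and recall that $\beta\in\mathcal B_L$ with probability $1-C/\ell$. Some $\beta\in\mathcal B_L$ therefore has failure probability at least $1/2$. ∎

### S.5 Proof of Corollary 1

Classical QDA is affine equivariant. We may thus choose an orthonormal basis $\hat U$ of $\mathrm{span}(\Sigma^{1/2}\hat\beta)$ for which $K=\hat U^\top U$ is positive semidefinite. Then $\|I-K\|\le\|I-K^2\|\le dD^2(\hat\beta,\beta)$.

If $Z\mid(Y=h)\sim N(\eta_h,\Psi_h)$, then (2) gives
$$\hat U^\top\tilde X\mid(Y=h)\sim N(K\eta_h,\ K\Psi_hK+I-K^2).$$
These two laws are within $CD^2$ in total variation. Hence the Bayes error based on $\hat U^\top\tilde X$ exceeds that based on $X$ by at most $CD^2$.

With probability at least $1-C/p$, the fitted $d$-dimensional model is within $C\sqrt{\ell/n}$ of the joint law of $(\hat U^\top\tilde X,Y)$ in total variation. Its plug-in rule loses at most twice this amount. Theorem 1 completes the proof. ∎

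## References

Ba, J., Erdogdu, M. A., Suzuki, T., Wang, Z., and Wu, D. (2023). Learning in the presence of low-dimensional structure: a spiked random matrix perspective. *NeurIPS*.

Braun, G., Quang, M. H., and Imaizumi, M. (2025). Learning a single index model from anisotropic data with vanilla stochastic gradient descent. *AISTATS*.

Candès, E. and Tao, T. (2007). The Dantzig selector: statistical estimation when $p$ is much larger than $n$. *The Annals of Statistics*, 35:2313–2351.

Chen, S., Wu, B., Lu, M., Yang, Z., and Wang, T. (2026). Can neural networks achieve optimal computational-statistical tradeoff? An analysis on single-index model. arXiv:2606.15219.

Cook, R. D. and Weisberg, S. (1991). Discussion of sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:328–332.

Cornacchia, E., Mikulincer, D., and Mossel, E. (2025). Low-dimensional functions are efficiently learnable under randomly biased distributions. *COLT*.

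Damian, A., Lee, J. D., and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. Preprint.

Damian, A., Pillaud-Vivien, L., Lee, J. D., and Bruna, J. (2024). Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S., and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *Journal of the ACM*, 64(2).

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

*Learning a hidden index beyond input-aware feature spans* (2026). arXiv:2612.25634.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *Journal of the American Statistical Association*, 86:316–327.

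Lin, Q., Li, X., Huang, D., and Liu, J. S. (2021). On the optimality of sliced inverse regression in high dimensions. *The Annals of Statistics*, 49:1–20.

Montanari, A. and Richard, E. (2014). A statistical model for tensor PCA. *NeurIPS*.

Mousavi-Hosseini, A., Wu, D., Suzuki, T., and Erdogdu, M. A. (2023). Gradient-based feature learning under structured data. *NeurIPS*.

Sankar, A., Spielman, D. A., and Teng, S.-H. (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM Journal on Matrix Analysis and Applications*, 28:446–476.

Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. *Advances in Adaptive Data Analysis*, 3:115–126.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yin, X. and Cook, R. D. (2003). Estimating central subspaces via inverse third moments. *Biometrika*, 90:113–125.

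Zeng, J., Zhang, X., and Hao, N. Second-order sparse sufficient dimension reduction with applications to quadratic discriminant analysis. Manuscript.
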